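# The Limits of Perturbation and Thresholding in Differentially Private Sparse Covariance Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The DP-Thresholding method of Wang and Xu estimates a covariance matrix with $s$-sparse rows from $n$ samples in the unit ball of $\mathbb R^p$. It adds Gaussian noise to the empirical covariance and thresholds the result, and the noise costs it $s\sqrt{\log p\log(1/\delta)}/(n\epsilon)$ in spectral norm. We prove that, over a polynomial range of parameters, this cost is optimal up to a constant among all methods that perturb the empirical covariance with data-independent noise, whatever the noise distribution and the post-processing. When $\delta=0$, such methods pay $\sqrt p/(n\epsilon)$ even for $s=1$.

We then construct an estimator of a different kind, and show that the optimal cost of pure differential privacy is $s\log p/(n\epsilon)$, up to a factor $\log^2 n$. In the $\ell_w$ operator norm this cost is multiplied by $s^{|1/w-1/2|}$.

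## 1 Introduction

Covariance matrices of genetic, medical and behavioural data often have far more entries than there are samples, so estimating them requires structure. Row sparsity is a standard choice. If each of $p$ variables is correlated with at most $s$ others, thresholding the empirical covariance gives an error that grows only logarithmically with $p$ [2, 3].

Such data are also confidential, which calls for differential privacy (DP) [4]. Wang and Xu [1] gave the first private estimator for this problem, DP-Thresholding. They bounded its squared spectral error by $O(s^2\log p\log(1/\delta)/(n\epsilon^2))$, and asked whether the bound is tight and how best to choose the threshold. Their entrywise estimates give more than they state: the part of the unsquared error that is due to the noise is of order

$$\frac{s\sqrt{\log p\,\log(1/\delta)}}{n\epsilon}.\tag{1}$$

Each factor in the numerator might be an artifact. The factor $s$ comes from summing errors along a row with no cancellation, $\sqrt{\log p}$ from Gaussian tails, and $\sqrt{\log(1/\delta)}$ from the calibration of the Gaussian mechanism. One could hope to remove them with correlated noise, bounded noise or a better denoiser.

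In this paper we determine how far these changes can go. Call an estimator *additive* if it privatizes the empirical covariance by adding data-independent noise and then post-processes the sum. Subject to the parameter ranges given in the theorems, we prove the following.

1. **No additive estimator improves (1) by more than a constant** (Theorem 1 and Corollary 1). The noise may have any joint distribution, and the post-processing may be computationally unbounded.
2. **Additive estimators cannot drop $\delta$.** Under pure DP their cost is at least of order $\sqrt p/(n\epsilon)$ (Theorem 2).
3. **Other estimators can.** The optimal cost of pure DP is $s\log p/(n\epsilon)$, up to a factor $\log^2 n$ (Theorems 3–5). For a constant sub-Gaussian parameter, the minimax spectral error is therefore $\min\{1,\,n^{-1/2}+s\log p/(n\epsilon)\}$, up to the same factor.

The main tool for the first two results is an amplification lemma for arbitrary noise. Noise that hides every shift of Euclidean length $\rho$ also hides a spike of height about $\sqrt K\rho$ at a random location, provided that $\delta$ survives a union bound over supports of size $2K$.

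## 2 Related Work

The closest papers are those of Kumar, Pandey, Sarkar and Tian [5] and of Zhang [6]. They treat $\sigma$-sub-Gaussian samples with no norm bound under $(\epsilon,\delta)$-DP. Together they show that error $\alpha\sigma^2$ takes $\tilde\Theta(s^2/\alpha^2+s\sqrt p/(\alpha\epsilon))$ samples in a range of parameters. Our results differ in three ways.

- Their algorithms improve on [1] through clipping and private selection, and do not tell us what the approach of [1] can achieve. Theorem 1 shows that no choice of noise and post-processing recovers their gain.
- Their bounds match up to logarithmic factors, while Corollary 1 identifies both logarithms for additive estimators.
- Their algorithms need $\delta>0$. For $\delta=0$, [5] proves a lower bound of order $p$ for PCA with a sparse covariance. We show that the privacy term for covariance estimation is then $\tilde\Theta(sp/(\alpha\epsilon))$.

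Without sparsity, the optimal spectral error under pure DP is $\Theta(\min\{1,p/(n\epsilon)\})$, by work of d'Orsi and Novikov [8] and of d'Orsi, Novikov and McKelvie [9]. It is attained by additive noise. We replace $p$ by $s\log p$, up to $\log^2n$, and show that additive noise cannot do so. Wang and Xu [7] proved a lower bound for sparse covariance in the non-interactive local model, which does not apply to a trusted curator.

Lower bounds for data-independent noise appear in [10, 11]. They bound the size of the noise, whereas we must bound the error left after nonlinear denoising. Steinke and Ullman [12] obtained a factor $\sqrt{\log(1/\delta)}$ for marginals from group privacy and fingerprinting.

We use several known ideas. Testing one row at a time while averaging over the hidden support follows Cai and Zhou [3]. The majorants in Lemma 4 are discrete relatives of the Hopf–Lax sup-convolution. Algorithm 1 uses the exponential mechanism [14] with a score of inverse-sensitivity type [15], and repeated exponential mechanisms were used for mean estimation in [16]. Sampling entries in proportion to their squares goes back to [17], and a related allocation is used in [6]. Theorem 5 is a packing argument in the style of [13].

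## 3 Preliminaries

Throughout, $n,p\ge2$, $1\le s\le p$, and $0<\epsilon,\sigma\le1$. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants, and "large" means larger than an absolute constant.

For a matrix, $\|\cdot\|_w$ is the $\ell_w$ operator norm. We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the nuclear, Frobenius and entrywise maximum norms. If $A$ has at most $k$ nonzero entries in each row and column, then $\|A\|_2\le k\|A\|_{\max}$. If $A$ is also symmetric, then $\|A\|_\infty=\|A\|_1\le\sqrt k\|A\|_2$, and Riesz–Thorin interpolation gives

$$\|A\|_2\le\|A\|_w\le\min\{\|A\|_1,\ k^{|1/w-1/2|}\|A\|_2\}.\tag{2}$$

### 3.1 Differential Privacy

A dataset consists of $n$ points of the Euclidean unit ball. Two datasets are neighbors if one is obtained from the other by replacing one point.

**Definition 1 ([4]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in S)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in S)+\delta$ for all neighbors $D,D'$ and all events $S$. The case $\delta=0$ is called $\epsilon$-DP, or pure DP.

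Privacy is preserved by post-processing, and privacy parameters add under adaptive composition. Suppose that each element $U$ of a finite set has a score $\Phi(U)$ that changes by at most $\Delta$ between neighbors. The *exponential mechanism* draws $U$ with probability proportional to $\exp(-\epsilon\Phi(U)/(2\Delta))$, and it is $\epsilon$-DP [14].

### 3.2 Private Sparse Covariance Estimation

We use the model of [1]. Let $\mathcal G_0(s)$ be the set of symmetric $p\times p$ matrices with at most $s$ nonzero off-diagonal entries per column. Let $\mathcal P(\sigma^2,s)$ be the set of mean-zero distributions on the unit ball whose covariance $\Sigma$ lies in $\mathcal G_0(s)$ and which satisfy

$$\mathbb P(|v^Tx|>t)\le e^{-t^2/(2\sigma^2)}\qquad\text{for all }t>0,\ \|v\|_2=1.\tag{3}$$

All our hard distributions are zero with probability at least $1/2$. Otherwise they are mixtures of vectors $V\zeta$, where $\zeta$ is a uniform sign vector and $\|V\|_2\le\sigma$. Such distributions satisfy (3) by Hoeffding's inequality.

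Given i.i.d. samples $x_1,\dots,x_n$, write $\Sigma^*=\frac1n\sum_tx_tx_t^T$. An estimator outputs a symmetric matrix, and its risk is

$$\mathcal R_w(\mathcal A)=\sup_{P\in\mathcal P(\sigma^2,s)}\big(\mathbb E\|\mathcal A(x_1,\dots,x_n)-\Sigma\|_w^2\big)^{1/2}.$$

By (3), the zero estimator has $\mathcal R_2\le2\sigma^2$.

**Definition 2.** An estimator is *$(\epsilon,\delta)$-additive* if it has the form $\psi(\Sigma^*+N)$, where $N$ is a random symmetric matrix independent of the data, the release of $\Sigma^*+N$ is $(\epsilon,\delta)$-DP, and $\psi$ is any randomized map. Both $N$ and $\psi$ may depend on $n,p,s,\sigma,\epsilon,\delta$.

We need three standard concentration bounds and one theorem from discrepancy theory.

**Lemma 1 (see [19]).** Let $u>0$ and $P\in\mathcal P(\sigma^2,s)$.

(a) For all $i,j$, $\ \mathbb P\big(|\Sigma^*_{ij}-\Sigma_{ij}|>C\sigma^2(\sqrt{u/n}+u/n)\big)\le2e^{-u}$. This also holds for $\sigma$-sub-Gaussian samples with no norm bound.

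(b) $\mathbb P\big(\|\Sigma^*-\Sigma\|_F>(1+\sqrt{2u})/\sqrt n\big)\le e^{-u}$.

(c) An $m_1\times m_2$ matrix $Z$ of independent uniform signs has $\|Z\|_2^2\le C(m_1+m_2+u)$ with probability at least $1-2e^{-u}$.

Part (a) is Bernstein's inequality. Part (b) is the bounded differences inequality combined with $\mathbb E\|\Sigma^*-\Sigma\|_F^2\le1/n$.

**Lemma 2 (Kyng, Luh and Song [18]).** Let $\xi_e$ be finitely many independent real random variables of finite support, and let $y_e$ be vectors. Then some outcome satisfies

$$\Big\|\sum_e(\xi_e-\mathbb E\xi_e)y_ey_e^T\Big\|_2\le4\Big\|\sum_e\mathrm{Var}(\xi_e)(y_ey_e^T)^2\Big\|_2^{1/2}.$$

## 4 Lower Bounds and Method

### 4.1 A First Approach: Perturbation and Post-processing

We first record what privacy says about the noise. For a vector $y$ with $y_i=0$, let $\Delta_i(y)=e_iy^T+ye_i^T$.

**Lemma 3.** Let $N$ be the noise of an $(\epsilon,\delta)$-additive estimator, and let $\lambda>0$. If $y_i=0$ and $\|y\|_2\le\lambda/(n\epsilon)$, then for every event $S$,

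$$\mathbb P(N+\Delta_i(y)\in S)\le e^{\lambda+1}\big(\mathbb P(N\in S)+(\lambda+1)\delta/\epsilon\big).$$

*Proof.* Let $k=\lceil\lambda/\epsilon\rceil$. The points $x_\pm=(e_i\pm ny/k)/\sqrt2$ lie in the unit ball, and replacing $x_-$ by $x_+$ adds $\Delta_i(y)/k$ to $\Sigma^*$. Hence $\mathbb P(N+\Delta_i(y)/k\in S)\le e^\epsilon\mathbb P(N\in S)+\delta$ for every $S$. Apply this to $k$ successive translates of $S$, and use $k\epsilon\le\lambda+1$. ∎

Lemma 3 treats a change in one entry like a change of the same length spread along a row. Our key lemma shows that, at most locations, a much larger change in one entry is hidden. It needs no independence or smoothness of the noise. We write $|\nu|$ for the total mass of a measure $\nu$.

**Lemma 4 (Amplification).** Let $N$ be a random vector, let $b_1,\dots,b_M$ be fixed vectors in the same space, and let $K\ge1$ be an integer. Let $\mu_z$ be the law of $N+\frac1K\sum_jz_jb_j$, and let

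$$\mathcal Z=\{z\in\mathbb Z_{\ge0}^M:\|z\|_2^2<2K\}.$$

Suppose that $\mu_z(S)\le\Lambda\mu_0(S)+\beta$ for all $z\in\mathcal Z$ and all events $S$. Put $\Gamma=\Lambda+(M+1)^{2K-1}\beta$. Then there are nonnegative measures $\nu,\rho_1,\dots,\rho_M$ with

$$\mathrm{Law}(N+b_j)\le\nu+\rho_j\ \text{ for all }j,\qquad|\nu|\le2\Gamma,\qquad\sum_j|\rho_j|\le4K\Gamma.$$

If $\beta=0$, then also $\nu\le2\Lambda\mu_0$.

*Proof.* Each $z\in\mathcal Z$ has $\|z\|_1\le\|z\|_2^2\le2K-1$, so $|\mathcal Z|\le(M+1)^{2K-1}$. Every measurable partition $(E_z)_{z\in\mathcal Z}$ of the space therefore satisfies

$$\sum_z\mu_z(E_z)\le\Gamma.\tag{4}$$

For $0\le k\le K$, define

$$c_k(z)=\Big(1+\frac{k-\|z\|_2^2}K\Big)_+,\qquad\nu_k=\max_{z\in\mathcal Z}c_k(z)\mu_z,$$

where the maximum is taken pointwise on densities with respect to a common dominating measure. Choose a partition $(E_{k,z})_z$ such that $\nu_k=c_k(z)\mu_z$ on $E_{k,z}$.

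Set $\nu=\nu_K$. Since $c_K\le2$, inequality (4) gives $|\nu|\le2\Gamma$. If $\beta=0$, the hypothesis gives $\nu\le2\Lambda\mu_0$.

Let $\tau_j$ be translation of measures by $b_j/K$, so that $\tau_j\mu_z=\mu_{z+e_j}$. Fix $k<K$ and $z\in\mathcal Z$. From $\|z+e_j\|_2^2=\|z\|_2^2+2z_j+1$ we get

$$c_{k+1}(z+e_j)\ge c_k(z)-2z_j/K.$$

We also have $\nu_{k+1}\ge c_{k+1}(z+e_j)\,\tau_j\mu_z$. This holds by definition if $z+e_j\in\mathcal Z$, and otherwise the coefficient is zero. Translating back and restricting to each $E_{k,z}$ gives

$$\nu_k\le\tau_j^{-1}\nu_{k+1}+\rho_{k,j},\qquad\text{where}\quad\rho_{k,j}=\sum_{z\in\mathcal Z}\frac{2z_j}K\,\mu_z|_{E_{k,z}}.$$

By (4) and $\|z\|_1\le2K$, we have $\sum_j|\rho_{k,j}|\le4\Gamma$ for each $k$. Starting from $\mu_0\le\nu_0$ and iterating,

$$\mathrm{Law}(N+b_j)=\tau_j^K\mu_0\le\nu_K+\sum_{k<K}\tau_j^{K-k}\rho_{k,j}.$$

Take $\rho_j$ to be the last sum. ∎

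The next theorem has a free parameter $d$, which bounds the number of coordinates used by the hard instance.

**Theorem 1.** Let $d\le p$ be a large integer, and let $\sigma^2\ge2/d$ and $0<\delta\le\epsilon/d$. Put $L=\log(\epsilon/\delta)$, and assume that $s^2+sL\le d^{0.9}$. Then every $(\epsilon,\delta)$-additive estimator satisfies

$$\mathcal R_2(\mathcal A)\ge c\min\Big\{\frac1d,\ \frac{s\sqrt{L\log d}}{n\epsilon}\Big\}.$$

*Proof.* Let $m=\lfloor d/3\rfloor$ and $\lambda=0.02\log d$. Let $K$ be the largest integer with $(2K-1)\log d\le L$. Since $L\ge\log d$, we have $1\le K\le L$ and $K\ge L/(3\log d)$. With the constant $C_0$ from Step 3, set

$$a^*=\frac{\lambda\sqrt K}{3C_0n\epsilon},\qquad a=\min\Big\{\frac1{2sd},\,a^*\Big\}.$$

For large $d$ we have $a^*\ge1/n$. It suffices to prove that $\mathcal R_2(\mathcal A)^2\ge s^2a^2/8$.

**Step 1: the hard distributions.** Take disjoint sets of coordinates $I$ and $J$ with $|I|=m$ and $|J|=2m$. Draw, independently and uniformly, signs $u\in\{\pm1\}^I$, signs $v\in\{\pm1\}^J$, and injections $\pi_1,\dots,\pi_s:I\to J$.

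Given these, a sample $x$ is generated as follows. It receives each label $r\in[s]$ with probability $ad$. With the remaining probability, which is at least $1/2$, it is zero. A sample with label $r$ has independent uniform coordinates $x_j=\pm d^{-1/2}$ for $j\in J$, and

$$x_i=u_iv_{\pi_r(i)}x_{\pi_r(i)}\qquad(i\in I).$$

Its other coordinates are zero. Thus $\|x\|_2\le1$, and given the label, $x=V_r\zeta$ with $\|V_r\|_2^2\le2/d$.

Because each $\pi_r$ is injective, the $I\times I$ and $J\times J$ blocks of $\Sigma$ are diagonal. For $i\in I$ and $j\in J$,

$$\Sigma_{ij}=a\,u_iv_j\,\#\{r:\pi_r(i)=j\}.$$

So the distribution lies in $\mathcal P(\sigma^2,s)$. Extending $v$ by zeros, we have $(\Sigma v)_i=sa\,u_i$ for $i\in I$.

Let $\hat\Sigma$ be the estimate, and let $\hat u_i\in\{\pm1\}$ be the sign of $(\hat\Sigma v)_i$. Then

$$2m\|\hat\Sigma-\Sigma\|_2^2\ge\|(\hat\Sigma-\Sigma)v\|_2^2\ge s^2a^2\,\#\{i:\hat u_i\ne u_i\}.$$

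It remains to show that $\mathbb P(\hat u_i\ne u_i)\ge1/4$ for each $i\in I$.

**Step 2: reduction to one label.** Fix $i$. Let $x_t'$ be the sample $x_t$ with coordinate $i$ set to zero, and define

$$S_r=\frac1n\sum_{t\text{ with label }r}x_t'x_t'^T,\qquad J_r=J\setminus\pi_r(I\setminus\{i\}).$$

Note that $|J_r|=m+1$. Condition on $v$, the labels, all the $x_t'$, and the restrictions of $u,\pi_1,\dots,\pi_s$ to $I\setminus\{i\}$. Then $u_i,\pi_1(i),\dots,\pi_s(i)$ are independent, $u_i$ is a uniform sign, and $\pi_r(i)$ is uniform on $J_r$.

The labels determine $\Sigma^*_{ii}$. Hence, up to a matrix fixed by the conditioning, the release is

$$N+u_i\sum_{r=1}^sX_r,\qquad X_r=v_{\pi_r(i)}\,\Delta_i(S_re_{\pi_r(i)}).$$

Let $\theta_r$ be the total variation distance between the conditional laws of $N+X_r$ and $N-X_r$. Adding an independent term cannot increase this distance. Flipping the summands one at a time therefore shows that the laws of the release for $u_i=1$ and $u_i=-1$ are within $\sum_r\theta_r$. Consequently,

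$$\mathbb P(\hat u_i\ne u_i)\ge\frac12\Big(1-\sum_r\mathbb E\theta_r\Big).\tag{5}$$

**Step 3: bounding $\mathbb E\theta_r$.** By a Chernoff bound, the number $n_r$ of samples with label $r$ is at most $2nad+m$, except with probability $e^{-m}$. Also $\|S_r\|_2\le2\|Z\|_2^2/(nd)$, where $Z$ is the $n_r\times2m$ matrix of the signs of these samples on $J$. By Lemma 1(c), except with probability $3e^{-m}$,

$$\|S_r\|_2\le C_0(a+1/n)\le2C_0a^*.\tag{6}$$

The distance $\theta_r$ is a function of $J_r$, $S_r$ and $(v_j)_{j\in J_r}$. The matrix $S_r$ involves $v$ only through coordinates outside $J_r$. So, conditionally on $(J_r,S_r)$ alone, the signs $(v_j)_{j\in J_r}$ are independent and uniform.

Fix $(J_r,S_r)$ satisfying (6). We apply Lemma 4 to the $M=2m+2$ matrices $\pm\Delta_i(S_re_j)$, $j\in J_r$. Each $z\in\mathcal Z$ gives a shift $\Delta_i(y)$ with

$$\|y\|_2\le\|S_r\|_2\sqrt{2/K}\le\lambda/(n\epsilon).$$

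By Lemma 3, the hypothesis holds with $\Lambda=e^{\lambda+1}$ and $\beta=(\lambda+1)e^{\lambda+1-L}$. Since $(M+1)^{2K-1}\le d^{2K-1}\le e^L$, we obtain

$$\Gamma\le(\lambda+2)e^{\lambda+1}\le d^{0.03}.$$

Let $\mu_j^\pm$ be the law of $N\pm\Delta_i(S_re_j)$. Splitting off its minimum with $\nu$, we can write $\mu_j^\pm=g_j^\pm\nu+\rho_j^\pm$, where $0\le g_j^\pm\le1$ and the masses of all the $\rho_j^\pm$ sum to at most $4K\Gamma$. None of these objects depends on $(v_j)_{j\in J_r}$.

The laws of $N+X_r$ and $N-X_r$ differ by $\frac1{m+1}\sum_jv_j(\mu_j^+-\mu_j^-)$. At every point of the space, $\mathbb E_v|\sum_jv_j(g_j^+-g_j^-)|\le\sqrt{m+1}$. Therefore

$$\mathbb E_v\theta_r\le\frac{|\nu|\sqrt{m+1}+4K\Gamma}{2(m+1)}\le\Gamma\Big(\frac1{\sqrt{m+1}}+\frac{2K}{m+1}\Big).$$

Using $s\le d^{0.45}$ and $sK\le d^{0.9}$, we get

$$\sum_r\mathbb E\theta_r\le d^{0.03}\big(\sqrt3\,d^{-0.05}+6d^{-0.1}\big)+3se^{-m}\le\frac12$$

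for large $d$. Now (5) completes the proof. ∎

**Corollary 1.** Fix $\kappa>0$. In the setting of Theorem 1, suppose that $\sigma^2=2/d$, $d\ge p^\kappa$, $n\le d^2$ and $\delta\le\epsilon^2$. Then, with constants depending only on $\kappa$,

$$\inf_{\mathcal A\ (\epsilon,\delta)\text{-additive}}\mathcal R_2(\mathcal A)=\Theta\Big(\min\Big\{\sigma^2,\ \frac{s\sqrt{\log p\,\log(1/\delta)}}{n\epsilon}\Big\}\Big).$$

When the second term is the smaller one, the same rate holds for every $\mathcal R_w$, and Gaussian noise followed by hard thresholding attains it.

So the noise and the threshold of [1] are optimal, up to constants, for their approach. The corollary includes cases with $p\gg n$, for example $\epsilon=1$, $\delta=1/n$, $n=d^{3/2}$, $s\le d^{0.4}$ and $p=n^{10}$.

*Proof of Corollary 1.* The lower bound follows from Theorem 1 and (2), since $L\ge\frac12\log(1/\delta)$ and $\log d\ge\kappa\log p$. The zero estimator attains $O(\sigma^2)$ in spectral norm.

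For the other term, let $N$ be the noise of the Gaussian mechanism, with entrywise standard deviation $C\sqrt{\log(1/\delta)}/(n\epsilon)$. Put $\xi=\Sigma^*+N-\Sigma$, and let $\hat\Sigma$ be $\Sigma^*+N$ thresholded at

$$t=C_\kappa\sqrt{\log p\log(1/\delta)}/(n\epsilon).$$

We have $\sigma^2\le2/\sqrt n$ and $\log(1/\delta)\ge\kappa\log p$. So for large enough $C_\kappa$, Lemma 1(a) and the Gaussian tail give $\mathbb P(|\xi_{ij}|>t)\le p^{-8}$ and $\mathbb E\xi_{ij}^4\le t^4$.

Entrywise, $|\hat\Sigma_{ij}-\Sigma_{ij}|\le2t\,\mathbf 1[\Sigma_{ij}\ne0]+|\xi_{ij}|\,\mathbf 1[|\xi_{ij}|>t]$. Hence

$$\|\hat\Sigma-\Sigma\|_w\le2(s+1)t+\sum_{i,j}|\xi_{ij}|\,\mathbf 1[|\xi_{ij}|>t].$$

By Cauchy–Schwarz, each of the $p^2$ summands has root mean square at most $tp^{-2}$. The risk is thus $O(st)$. ∎

Under pure DP, Lemma 4 can be used with $K$ of order $p$.

**Theorem 2.** For large $p$, every $(\epsilon,0)$-additive estimator satisfies

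$$\mathcal R_2(\mathcal A)\ge c\min\Big\{\sigma^2,\ \frac{\sqrt p}{n\epsilon}\Big\}.$$

*Proof.* Let $M=p-1$, $K=\lfloor M/(8e^2)\rfloor$ and $a=\min\{\sigma^2,\sqrt{K/2}/(n\epsilon)\}$. For $j\le M$, a sample from $P_j^\pm$ is zero with probability $1/2$, and is otherwise a uniform sign times $\sqrt{a/2}\,(e_p\pm e_j)$. Both distributions lie in $\mathcal P(\sigma^2,1)$, and their covariances are at spectral distance $a/2$.

Given the number $n'$ of nonzero samples, the two empirical covariances are deterministic and differ by $b_j=(an'/n)\Delta_p(e_j)$. Lemma 3 with $\lambda=1$ verifies the hypothesis of Lemma 4 with $\Lambda=e^2$ and $\beta=0$. Thus

$$\mathrm{Law}(N+b_j)\le2e^2\,\mathrm{Law}(N)+\rho_j,\qquad\frac1M\sum_j|\rho_j|\le\frac12.$$

Test $P_j^+$ against $P_j^-$ by choosing the covariance nearer to the estimate, and let $q_j^\pm$ be the error probability under $P_j^\pm$. Averaging the display over $n'$ and $j$ shows that some $j$ has $1-q_j^+\le2e^2q_j^-+1/2$. One of its two error probabilities is then at least $1/32$, and each error of the test forces spectral error at least $a/4$. ∎

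### 4.2 Pure Privacy via Successive Corrections

For $\sigma=1$, Theorem 2 says that a pure additive estimator needs $n\gtrsim\sqrt p/\epsilon$ even for small constant error. We now give an estimator whose dependence on $p$ is logarithmic.

Changing one sample moves $\Sigma^*$ by at most $2/n$ in nuclear norm. We therefore measure progress by how far $\Sigma^*$ must be moved in nuclear norm to make the current estimate accurate. Each round halves this distance by privately selecting a correction from a net.

Let $C_2$ be a large constant, and set $k=5s$, $T=\lceil\log_2n\rceil$, and

$$r=\min\Big\{\frac1{\sqrt n},\ s\sigma^2\sqrt{\frac{\log p}n}\Big\}+\frac{s\log p}{n\epsilon},\qquad\eta=C_2\,r\log n.$$

Define the compact sets

$$\begin{aligned}
\mathcal G&=\{B\in\mathcal G_0(s):B\succeq0,\ \mathrm{tr}\,B\le1\},\\
\mathcal F&=\{F=F^T:\|F\|_F\le\eta/8\ \text{ or }\ \|F\|_{\max}\le\eta/(8k)\},\\
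\mathcal D(R)&=(\mathcal G-\mathcal G)\cap\{H+F+F':\|H\|_*\le R,\ F,F'\in\mathcal F\}.
\end{aligned}$$

The set $\mathcal F$ absorbs sampling error, and $\mathcal D(R)$ contains the corrections that may be needed. Let $\mathcal N(R)$ be a smallest $28\eta$-net of $\mathcal D(R)$ in spectral norm. The score in round $t$ is

$$\Phi_t(Y)=\min\{\|\Sigma^*-B-F\|_*:\ B\in\mathcal G,\ F\in\mathcal F,\ \|B-Y\|_2\le28t\eta\}.$$

We replace it by $2$ if it exceeds $2$ or if no $B$ is feasible.

> **Algorithm 1: Pure-Correction**
>
> **Input:** $\epsilon,s,\sigma$, and points $x_1,\dots,x_n$ in the unit ball.
>
> 1. Set $Y_0=0$ and $t=0$.
> 2. While $2^{-t}\ge T\eta$: draw $U\in\mathcal N(2^{-t})$ with probability proportional to $\exp\big(-\frac{n\epsilon}{4T}\Phi_{t+1}(Y_t+U)\big)$, set $Y_{t+1}=Y_t+U$, and increase $t$ by one.
> 3. Return a matrix of $\mathcal G$ nearest to $Y_t$ in spectral norm.

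**Theorem 3.** Algorithm 1 is $\epsilon$-DP.

*Proof.* The nets and the constraints defining $\Phi_t$ do not depend on the data, so each score has sensitivity at most $2/n$. Each round is therefore $(\epsilon/T)$-DP. Since $\eta>1/n$, there are at most $T$ rounds. ∎

Accuracy depends on the nets being small, which we prove by sparsification. For $\theta>0$, let $A^\theta$ be the matrix $A$ with all entries of magnitude at most $\theta/k$ set to zero.

**Lemma 5.** Let $A$ have at most $k$ nonzero entries in each row and column. Then there is a matrix $\tilde A$ with $\|A-\tilde A\|_2\le14\theta$, whose entries are integer multiples of $\theta/k$, and which has at most $13k(1+\|A^\theta\|_F^2/\theta^2)$ nonzero entries.

*Proof.* Replacing $A$ by $A^\theta$ costs at most $\theta$. Keep every entry of magnitude at least $\theta/\sqrt k$. For each remaining nonzero position $e=(i,j)$ of $A^\theta$, set

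$$q_e=\frac{kA_e^2}{\theta^2}<1,\qquad Q=k+\sum_eq_e,\qquad\gamma_e^2=\frac{k|A_e|}{\theta Q}.$$

Since $|A_e|>\theta/k$, we have $\gamma_e^2\le kq_e/Q$. So $\gamma_e^2\le1$ and $\sum_e\gamma_e^2\le k$.

Let $\chi_e$ be independent Bernoulli$(q_e)$ variables, and define

$$\xi_e=|A_e|\chi_e/q_e,\qquad y_e=(e_i,\ \mathrm{sign}(A_e)e_j,\ \gamma_e)\in\mathbb R^p\oplus\mathbb R^p\oplus\mathbb R.$$

Then $\mathrm{Var}(\xi_e)\le\theta^2/k$, $\|y_e\|_2^2\le3$ and $\sum_ey_ey_e^T\preceq3kI$. By Lemma 2, some outcome satisfies

$$\Big\|\sum_e(\xi_e-|A_e|)\,y_ey_e^T\Big\|_2\le12\theta.$$

The off-diagonal $p\times p$ block shows that replacing each $A_e$ by $A_e\chi_e/q_e$ costs at most $12\theta$. The last diagonal entry equals $(\theta/Q)\sum_e(\chi_e-q_e)$, which shows that $\sum_e\chi_e\le13Q$.

Each large entry that we kept contributes at least $1$ to $k\|A^\theta\|_F^2/\theta^2$, so the total count is as claimed. Finally, rounding the surviving entries to multiples of $\theta/k$ costs at most $\theta$. ∎

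**Lemma 6.** For $R\ge\eta$, every member of $\mathcal D(R)$ has spectral norm at most $5R$, and

$$\log|\mathcal N(R)|\le C_1\,\frac R\eta\,s\log p.$$

*Proof.* Let $A$ be a difference of two members of $\mathcal D(R)$. It has at most $4s+1\le k$ nonzero entries per row and column. It is also the sum of a matrix of nuclear norm at most $2R$ and four members of $\mathcal F$.

Let $\theta\ge\eta$ and $h=\|A^\theta\|_F$. Since $\sum_{i,j}|A^\theta_{ij}|\le kh^2/\theta$, every $F\in\mathcal F$ satisfies $\langle F,A^\theta\rangle\le\max\{\theta h,h^2\}/8$. Thus

$$h^2=\langle A,A^\theta\rangle\le2R\|A^\theta\|_2+\tfrac12\max\{\theta h,h^2\},$$

and so

$$h\le\theta\qquad\text{or}\qquad h^2\le4R\|A^\theta\|_2.\tag{7}$$

Take $\theta=R$. As $\|A^\theta\|_2\le h$, we get $h\le4R$, and hence $\|A\|_2\le5R$. So $\mathcal D(R)$ has spectral diameter at most $5R$. It contains $0$, which proves the first claim.

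Now let $\eta\le\theta\le R$, and suppose that $\|A\|_2\le56\theta$. Then $\|A^\theta\|_2\le57\theta$, and (7) gives $h^2\le228R\theta$. By Lemma 5, $A$ is within $14\theta$ of a matrix with $O(sR/\theta)$ nonzero entries, each a multiple of $\theta/k$ of magnitude at most $70\theta$. There are at most $\exp(C(R/\theta)s\log p)$ such matrices.

Taking differences from one fixed member, any subset of $\mathcal D(R)$ of diameter at most $56\theta$ therefore splits into that many parts of diameter at most $28\theta$. Apply this successively with $\theta=2^l\eta$ for $l=\lfloor\log_2(R/\eta)\rfloor,\dots,0$. The logarithms of the numbers of parts form a geometric series with sum $O((R/\eta)s\log p)$. One point from each final part gives the net. ∎

**Theorem 4.** For every $1\le w\le\infty$, Algorithm 1 satisfies

$$\mathcal R_w\le C\,s^{|1/w-1/2|}\log^2n\left(\min\Big\{\frac1{\sqrt n},\ s\sigma^2\sqrt{\frac{\log p}n}\Big\}+\frac{s\log p}{n\epsilon}\right).$$

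*Proof.* We have $\Sigma\in\mathcal G$. Moreover, $\Sigma^*-\Sigma\in\mathcal F$ with probability at least $1-n^{-2}$. If the minimum in $r$ is $n^{-1/2}$, this follows from Lemma 1(b) with $u=2\log n$. Otherwise it follows from Lemma 1(a) with $u=\log(2p^2n^2)$. Fix data for which it holds.

We show by induction that, with high probability, $\Phi_t(Y_t)\le2^{-t}$ throughout. For $t=0$, take $B=F=0$.

Suppose that the bound holds at the start of a round. Put $R=2^{-t}\ge T\eta$, and let $B$ attain $\Phi_t(Y_t)$. Then $\Sigma-B\in\mathcal D(R)$, so some $U\in\mathcal N(R)$ has $\|\Sigma-B-U\|_2\le28\eta$. It follows that $\|\Sigma-(Y_t+U)\|_2\le28(t+1)\eta$. The pair $(\Sigma,\Sigma^*-\Sigma)$ is then feasible, which gives $\Phi_{t+1}(Y_t+U)=0$.

By Lemma 6, the probability of selecting a score above $R/2$ is at most

$$\exp\Big(\frac{C_1Rs\log p}\eta-\frac{n\epsilon R}{8T}\Big)\le\exp\Big(-\frac{n\epsilon R}{16T}\Big)\le e^{-n\epsilon\eta/16}\le n^{-3}.$$

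Here we used $\eta\ge C_2s\log p\log n/(n\epsilon)$, with $C_2$ large. This proves the inductive step.

When the loop ends, $\Phi_t(Y_t)\le2^{-t}<T\eta$. For the corresponding $B$, we have $\Sigma-B\in\mathcal D(T\eta)$. Lemma 6 gives

$$\|Y_t-\Sigma\|_2\le\|Y_t-B\|_2+\|B-\Sigma\|_2\le28T\eta+5T\eta.$$

The final projection at most doubles this error.

The total failure probability is at most $2n^{-2}$, and the spectral error never exceeds $1$. Hence $\mathcal R_2\le66T\eta+\sqrt2/n=O(r\log^2n)$. The error matrix has at most $2s+1$ nonzero entries per row, so (2) gives the result for all $w$. ∎

The privacy term in Theorem 4 is necessary for every estimator and every $w$.

**Theorem 5.** Let $p$ be large, $s\le p^{1/3}$ and $2/p\le\sigma^2\le1$. For every $1\le w\le\infty$, every $\epsilon$-DP estimator satisfies

$$\mathcal R_w(\mathcal A)\ge c\,s^{|1/w-1/2|}\min\Big\{\sigma^2,\ \frac{s\log p}{n\epsilon}\Big\}.$$

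*Proof.* Let $d=\lfloor1/\sigma^2\rfloor$. We first construct matrices $B\in\mathcal G_0(s)$ with $0\preceq B\preceq I$ and rank at most $d$, indexed by words over an alphabet $[g]$.

**Case 1: $d\le\sqrt p$.** Put $g=\lfloor p/(2ds)\rfloor$. Reserve $d$ coordinates as centers, and give each center $s$ groups of $g$ further coordinates, all disjoint. A word of length $\ell=ds$ chooses one coordinate in each group. If $S_i$ is the set chosen for center $i$, let

$$y_i=(e_i+s^{-1/2}\mathbf 1_{S_i})/\sqrt2,\qquad B=\sum_iy_iy_i^T.$$

**Case 2: $d>\sqrt p$.** Put $g=\lfloor d/(2s)\rfloor$. Let $G$ be an $s\times s$ array of $g\times g$ permutation matrices. It is encoded by a word of length $\ell=s^2g\ge ds/4$, which lists the position of the $1$ in each row of each block. There are $(g!)^{s^2}\ge(g/e)^\ell$ such words.

Apply Lemma 2 with uniform signs and the vectors $(e_i,e_j)$, for $G_{ij}=1$. It gives a signing $\tilde G$ of $G$ with $\|\tilde G\|_2\le8\sqrt s$. On $2sg\le d$ coordinates, let

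$$B=\frac12I+\frac1{16\sqrt s}\begin{pmatrix}0&\tilde G\\\tilde G^T&0\end{pmatrix},$$

and extend $B$ by zeros.

In both cases $g\ge\lfloor p^{1/6}/2\rfloor$, and there are at least $(g/e)^\ell$ words. A Hamming ball of radius $\ell/2$ contains at most $2^\ell g^{\ell/2}$ words. A greedy choice therefore gives a family $\mathcal B$ whose words pairwise differ in more than half their positions, with

$$\log|\mathcal B|\ge\ell\log(\sqrt g/(2e))\ge c\,ds\log p.$$

For distinct $B,B'\in\mathcal B$, some column of $B-B'$ has at least $s/2$ entries of magnitude at least $1/(16\sqrt s)$. Using this column for $w\le2$, and duality for $w>2$, we get

$$\|B-B'\|_w\ge h:=s^{|1/w-1/2|}/32.$$

Let $\omega=\min\{1/2,\ \log|\mathcal B|/(8n\epsilon)\}$. Write $B=VV^T$ with $V\in\mathbb R^{p\times d}$. A sample from $P_B$ equals $\sigma V\zeta$ with probability $\omega$, and is zero otherwise. Then $P_B\in\mathcal P(\sigma^2,s)$, and its covariance is $\omega\sigma^2B$.

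Suppose that, under every $P_B$, the error is less than $\omega\sigma^2h/2$ with probability at least $3/4$. By Markov's inequality, at most $4n\omega$ samples are nonzero with probability at least $3/4$. So for each $B$, some dataset with at most $4n\omega$ nonzero points has success probability at least $1/2$.

By group privacy, the same output event has probability at least $e^{-4n\omega\epsilon}/2$ on the all-zero dataset. These events are disjoint, so

$$\log|\mathcal B|\le4n\omega\epsilon+\log2\le\tfrac12\log|\mathcal B|+\log2.$$

This is false for large $p$. Thus $\mathcal R_w\ge\omega\sigma^2h/4$, and the theorem follows from $d\sigma^2\ge1/2$. ∎

**Corollary 2.** Let $\sigma=1$, let $p$ be large, and let $s\le p^{1/3}$. The minimax spectral risk under $\epsilon$-DP lies between $c$ and $C\log^2n$ times

$$\min\Big\{1,\ \frac1{\sqrt n}+\frac{s\log p}{n\epsilon}\Big\}.$$

In spectral norm, then, the linear dependence on $s$ in (1) survives at $\delta=0$. The conclusion of [1] that one bound serves for all $\ell_w$ norms does not carry over to the privacy term. By Theorem 5, that term grows faster than $s$ for every $w\ne2$, and as $s^{3/2}$ for $w\in\{1,\infty\}$.

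*Proof of Corollary 2.* Theorems 4 and 5 and the zero estimator give everything except the lower bound $c/\sqrt n$. For that, let $x$ be a uniform sign times $e_1$ with probability $q$, and zero otherwise. The $n$-fold laws for $q=1/2-1/(4\sqrt n)$ and $q=1/2$ have Kullback–Leibler divergence at most $1/4$, so the two-point method applies. ∎

### 4.3 Extension to Unbounded Sub-Gaussian Distributions

Wang and Xu also asked for an extension to general Gaussian data. For $\delta>0$ this is provided by [5, 6]. Our results give it under pure DP, with privacy holding for all datasets in $(\mathbb R^p)^n$.

**Corollary 3.** Consider mean-zero distributions with covariance in $\mathcal G_0(s)$ and $\mathbb Ee^{v^Tx}\le e^{\|v\|_2^2/2}$ for all $v$. Some $\epsilon$-DP estimator has root mean square spectral error at most

$$C\log^3n\,\Big(s\sqrt{\frac{\log p}n}+\frac{sp\log p}{n\epsilon}\Big).$$

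For large $p$ and $s\le p^{1/3}$, every $\epsilon$-DP estimator has worst-case error at least $c\min\{1,\ sp\log p/(n\epsilon)\}$.

*Proof.* Let $W=C(p+\log n)$. By the standard sub-Gaussian norm bound, all samples have squared norm at most $W$, except with probability $n^{-2}$. Divide the samples by $\sqrt W$, and replace any point outside the unit ball by zero. Run Algorithm 1 with

$$r=\frac sW\sqrt{\frac{\log p}n}+\frac{s\log p}{n\epsilon},$$

and multiply its output by $W$. The preprocessing acts on each point separately, so privacy is preserved.

The proof of Theorem 4 needs only that $\Sigma/W\in\mathcal G$ and that the sampling error of the rescaled data lies in $\mathcal F$. The first holds because $\mathrm{tr}\,\Sigma\le p$. The second holds with probability at least $1-2n^{-2}$, by Lemma 1(a). The error is therefore $O(Wr\log^2n)$, as claimed.

For the lower bound, take the distributions of Theorem 5 with $\sigma^2=2/p$, and divide the samples by $\sigma$. ∎

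## 5 Conclusion and Discussion

Gaussian perturbation followed by thresholding is optimal up to a constant among additive estimators, in the range of Corollary 1. Under pure DP, additive estimators depend polynomially on the dimension. The best estimator pays only $s\log p/(n\epsilon)$, up to a factor $\log^2n$.

Some questions remain open. First, Algorithm 1 takes exponential time, and we do not know whether its rate can be attained efficiently. Second, the factor $\log^2n$ comes from splitting the privacy budget and accumulating error over the rounds, and it may be removable. Third, Theorem 1 assumes that $s^2+s\log(\epsilon/\delta)\le d^{0.9}$, and we have not determined the best additive estimator outside that range.
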